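# A threshold for supervising functional principal component scores

Claude

*Autonomous unpublished manuscript*

**Abstract:** Principal component scores can be supervised by treating them as free parameters and maximizing a quasi-likelihood minus $w$ times the error in reconstructing the curves. We ask how large $w$ must be in a generalized additive multiple index model with an unknown link. We consider Gaussian scores, a bounded response, $m$ common observation times and $d\ge2$ indices. The link and component functions are fitted by cubic splines with bounded coefficients and knot spacing $1/k$, and $\lambda_K$ is the smallest retained eigenvalue. We prove that global maximizers change abruptly when $wm\lambda_K$ is of order $k^4$. Above a constant multiple of $k^4$, they satisfy the same risk bound as regression on unsupervised scores. Below a smaller multiple, and down to $\log k+k^4/n$, they fail whenever the response is noisy and the last $d$ eigenvalues are comparable. They nearly interpolate the responses and load on low-variance components, relevant or not. Their prediction risk is bounded away from zero if $d\ge3$, and is at least of order $1/\log k$ if $d=2$. With $J$ spline layers the transition occurs at $k^{2J}$. The main tool is an inverse inequality for compositions of splines.

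*Key words and phrases:* Functional principal component analysis, incidental parameters, inverse inequality, phase transition, unknown link function.

## 1. Introduction

Regression on a random curve is usually done in two steps. Functional principal component analysis (FPCA) reduces each curve to a vector of scores, and the response is then regressed on the scores (Zhu et al., 2014; Wong et al., 2019). The first step now has a precise minimax theory (Yan and Yao, 2026), but it ignores the response. Zhong et al. (preprint) therefore merge the two steps. They maximize one criterion over the scores, the eigenfunctions and a generalized additive multiple index model with an unknown link. The criterion is a log quasi-likelihood minus $w$ times a reconstruction error.

Each subject's score is then chosen after that subject's response has been seen. The weight $w$ limits this freedom, but the conditions of Zhong et al. allow $w=m^{-v}$ for any $v>0$, where $m$ is the number of observation times. In both of their data analyses, the last of the six retained components is selected. This raises a question: how large must $w$ be to prevent the criterion from creating a relevant component?

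Related difficulties are known. The scores are incidental parameters in the sense of Neyman and Scott (1948). In a fixed parametric model, their effect fades as the information per subject grows (Amemiya and Fuller, 1988; Hahn and Newey, 2004). Principal covariates regression uses a weighted criterion in the linear case (de Jong and Kiers, 1992). Hughes et al. (2018) observed that the latent variables of supervised topic models can absorb the training labels. Distance criteria for principal curves reward oscillation (Duchamp and Stuetzle, 1996), which led Kégl et al. (2000) to constrain length. To our knowledge, none of this work determines when joint estimation breaks down as the regression model grows.

We locate the breakdown up to constants, for Gaussian scores, a bounded response and cubic splines with bounded coefficients and knot spacing $1/k$. Moving a score by $s$ along the last component costs $wm\lambda_Ks^2$. A component function can cross order $k$ knots of the link within distance $1/k$. The composition can therefore pass through its whole range within distance $k^{-2}$, and fitting a response by moving its score costs about $wm\lambda_K/k^4$. That composition multiplies oscillations is familiar from neural networks (Telgarsky, 2016).

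It is less clear what happens just above this level. The criterion rewards large gradients, by the expansion used with the opposite sign in distributionally robust optimization (Gao et al., 2024). A Lipschitz bound then gives only a risk of order $k^4/(wm\lambda_K)$, which suggests gradual improvement. We show instead that a constant factor in $w$ separates inconsistency from the rate $n^{-4/5}$, up to a logarithm. This is the rate for an unknown link with observed covariates (Horowitz and Mammen, 2007).

Section 2 specifies the model and the estimator. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material that follows.

## 2. Model and Estimation

### 2.1 Model

The curves, possibly vector valued, are observed at common times $t_1,\dots,t_m$ with independent $N(0,\sigma^2)$ errors, where $\sigma=0$ is allowed. The mean and eigenfunctions are fitted in a $q$-dimensional function space, which we assume contains the true ones. We give this space the inner product $m^{-1}\sum_l a(t_l)'b(t_l)$ and identify it with $\mathbb R^q$. Only the projection $Z_i$ of the $i$th record onto this space affects the estimator, and
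$$Z_i=\mu_0+\Phi_0x_i+\sigma m^{-1/2}e_i,\qquad \Phi_0'\Phi_0=\operatorname{diag}(\lambda_1,\dots,\lambda_K).\tag{2.1}$$
Here $\lambda_1\ge\dots\ge\lambda_K>0$, $x_i\in\mathbb R^K$ holds the standardized scores, and $e_i\in\mathbb R^q$.

Put $X_i=(x_i',e_i')'$. The pairs $(X_i,Y_i)$, $i\le n$, are independent copies of $(X,Y)$, with
$$G_0(X)=E(Y\mid X)=g_0\Big\{\sum_{j=1}^d\psi_{0j}(h_{0j}'x)\Big\}.\tag{2.2}$$
The matrix $H_0=(h_{01},\dots,h_{0d})'$ has orthonormal rows. The number $d\le K$ is fixed, while $K$, $q$ and $m$ may grow with $n$. A constant $G_0$ is allowed.

### 2.2 Estimation

Let $\mathcal I$ be a compact interval of admissible means, and let $y^*$ be the point of $\mathcal I$ nearest to $y$. For a variance function $V$, the negative log quasi-likelihood is, up to a function of $y$,
$$L(y,z)=\int_z^{y^*}\frac{y-s}{V(s)}\,ds\ \ge 0,\qquad z\in\mathcal I .$$

Let $B$ be the centered cubic B-spline with integer knots. The sieve consists of the functions $F(f)=g\{\sum_j\psi_j(f_j)\}$ on $\mathbb R^d$, where
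$$g(s)=\sum_{l\in\mathbb Z}\delta_lB(ks-l),\qquad \psi_j(s)=\sum_{l\in\mathbb Z}\vartheta_{jl}B(ks+\theta_j-l),$$
with $\delta_l\in\mathcal I$, $|\vartheta_{jl}|\le M$ and $\theta_j\in[0,1]$.

The parameter $\Omega=(\mu,\Phi,u_1,\dots,u_n,H,F)$ satisfies
$$\sum_iu_i=0,\qquad n^{-1}\sum_iu_iu_i'=I_K,\qquad HH'=I_d,$$
and $\Phi'\Phi$ is diagonal with nonincreasing entries.

Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of the sample covariance matrix of the $Z_i$. The reconstruction error in excess of that of FPCA is
$$\mathcal E(\Omega)=n^{-1}\sum_i\|Z_i-\mu-\Phi u_i\|^2-\sum_{j>K}\hat\lambda_j\ \ge0 .$$
Maximizing criterion (2.3) of Zhong et al. amounts to minimizing
$$Q(\Omega)=n^{-1}\sum_iL\{Y_i,F(Hu_i)\}+\tau\mathcal E(\Omega),\qquad \tau=wm .\tag{2.3}$$
Our version makes the sieve explicit. It bounds the spline coefficients, where they normalize the variance of the $\psi_j$. It also lets the knots of $\psi_j$ be translated and gives the rows of $H$ unit length.

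We call $\widehat\Omega$ a *$\pi_n$-maximizer* if $Q(\widehat\Omega)\le\inf Q+\pi_n$. This covers any penalty with values in $[0,\pi_n]$. For the group-SCAD penalty with parameter $\lambda$, one can take $\pi_n$ of order $K\lambda^2$.

A new curve has no response, so it receives the least squares score $\check u(Z)=\widehat\Phi^{+}(Z-\hat\mu)$. Given the training data, the prediction risk is
$$\mathcal R=E\big[\widehat F\{\widehat H\check u(Z)\}-G_0(X)\big]^2 .$$

## 3. Theoretical properties

We use the following conditions.

**(A1)** $|Y|\le M$, and $V$ is positive and continuously differentiable on $\mathcal I$. The functions $g_0:\mathbb R\to\mathcal I$ and $\psi_{0j}:\mathbb R\to[-M,M]$ have first and second derivatives bounded by $M$.

**(A2)** $X$ is standard normal, and $\sigma^2/m\le\lambda_K$.

**(A3)** $k\to\infty$, and $\epsilon_n=(k+q)(\log n)^{3/2}/n\to0$.

**(A4)** $E\{\operatorname{var}(Y^*\mid X)\}\ge1/M$, and $\lambda_{K-d+1}\le M\lambda_K$.

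Condition (A1) includes binary responses whose success probabilities stay away from 0 and 1. Condition (A4) is needed only for the negative results. It requires a noisy response and holds for polynomial or geometric eigenvalue decay. Positive constants $c,C,c_0,C_0,\dots$ depend only on $d,M,\mathcal I$ and $V$, and $c,C$ may change from line to line.

We begin with the inverse inequality. The inner function need not be a spline.

**Lemma 1.** *Let $g$ be a cubic spline with knot spacing $1/k$, $|g'|\le Ak$ and $|g''|\le Ak^2$. Let $S:\mathbb R\to\mathbb R$ satisfy $|S'|\le\nu$ and $|S''|\le\nu^2$, with $S''$ Lipschitz with constant $\nu^3$. Put $r=1/(4k\nu)$. Then, for every real $z$ and an absolute constant $C$,*
$$|(g\circ S)'(0)|^2\le C(k\nu)^2\Big[\frac1{2r}\int_{-r}^r\{g(S(s))-z\}^2ds+A^2k^{-4}\Big].$$

*Remark 1.* The classical inverse inequality for splines does not give this bound, because the pieces of $g\circ S$ can be arbitrarily short. The remainder $k^{-4}$ matches the squared approximation error under (A1).

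### Main results

Define
$$\gamma=\frac{wm\lambda_K}{k^4},\qquad \Delta_n=k^{-4}+\epsilon_n+\frac{\sigma^2}{m\lambda_K}+\pi_n .$$

**Theorem 1.** *Assume (A1)–(A3) and $\pi_n\le1$. There is a constant $C_0$ with the following property. If $\gamma\ge C_0$, then for large $n$, with probability at least $1-C/n$, every $\pi_n$-maximizer satisfies*
$$\mathcal R\le C\Delta_n,\qquad n^{-1}\sum_i\big[\widehat F(\widehat H\hat u_i)-\widehat F\{\widehat H\check u(Z_i)\}\big]^2\le C\Delta_n/\gamma .$$

For the other side of the threshold, put $\kappa=1$ if $d\ge3$, and $\kappa=\log\min(k,1/\gamma)$ if $d=2$.

**Theorem 2.** *Assume (A1)–(A4) and $d\ge2$. There is a constant $c_0$ with the following property. Suppose that*
$$n^{-1}+k^{-4}\log k\le\gamma\le c_0,\qquad \pi_n\le\gamma .$$
*Then for large $n$, with probability at least $1-C/n$, every $\pi_n$-maximizer satisfies:*

*(i) Near interpolation:* $\;n^{-1}\sum_i\{\widehat F(\widehat H\hat u_i)-Y_i^*\}^2\le C\gamma\kappa$.

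*(ii) Failure of prediction:* $\;\mathcal R\ge c/\kappa$.

*(iii) Loading on low-variance components:* $\;\sum_{j\le K}(\lambda_K/\lambda_j)\|\widehat H_{\cdot j}\|^2\ge c/\kappa$.

*Remark 2.* For a fixed $\gamma\le c_0$, the risk is bounded away from zero for every $d\ge2$. For $\gamma\ge C_0$, moving the scores changes the fitted values by no more than the order of the risk bound. Outside a bounded range of $\gamma$, within the limits of the two theorems, supervision of the scores is thus either negligible at this order or destructive.

*Remark 3.* Since $\sum_j\|\widehat H_{\cdot j}\|^2=d$, part (iii) implies that the columns with $\lambda_j\le C\kappa\lambda_K$ have total squared norm at least $c/\kappa$. If the true features use none of these components, an irrelevant component is selected with probability tending to one. The conclusion holds even if $Y$ is independent of the curve and the curve is observed without error.

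Three cases illustrate the theorems. In the first two, $k\asymp n^{1/5}$, $\pi_n=0$, $d\ge2$ and (A1)–(A4) hold.

**Case 1.** Take the likelihood weight $w=1/(2\sigma^2)$, with $\sigma>0$ and $q=O(k)$. If $m\lambda_K/\sigma^2\ge Cn^{4/5}$, then $\mathcal R\le Cn^{-4/5}(\log n)^{3/2}$. Up to the logarithm, this is the optimal rate for one twice differentiable function (Stone, 1982). If $C\log n\le m\lambda_K/\sigma^2\le cn^{4/5}$, then $\mathcal R\ge c/\kappa$. For $d\ge3$ the joint likelihood is therefore inconsistent throughout this range, although the measurement error in each score vanishes.

**Case 2.** Take $w=m^{-v}$ with $v<1$ and fixed eigenvalues. The threshold is $m\asymp n^{4/\{5(1-v)\}}$, which is $n^{8/3}$ for the value $v=0.7$ used by Zhong et al. For fixed $K$, the dense design in their Condition (A8) has $m\asymp n^{1+2\nu}$ with $\nu<1/2$. It gives $wm=o(n^{3/5})$ and falls under Theorem 2. For the version of their estimator studied here, a lower bound on $w$ must therefore be added to their conditions.

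**Case 3.** The proof of Theorem 1 gives two further bounds under (A1)–(A3). The two-step estimator, which imposes $\mathcal E=0$, has $\mathcal R\le C\Delta_n$. If instead $F$ is restricted to have Lipschitz constant at most $M^2\sqrt d$, the joint estimator has $\mathcal R\le C\{\Delta_n+(wm\lambda_K)^{-1}\}$ whenever $wm\lambda_K\ge C$. A bound on the slope thus removes the threshold at $k^4$.

The exponent four comes from the two spline layers. In a network of *depth $J\ge2$*, the vector $Hu$ passes through $J-1$ additive layers $z\mapsto\{\sum_j\psi_{ij}(z_j)\}_i$ and then through the link $g$. Each additive layer has $d$ outputs, except the last, which has one. Depth two is model (2.2).

**Theorem 3.** *Let the sieve and the true regression function have fixed depth $J\ge2$, with $d\ge1$. Assume (A1)–(A4), with (A1) applied to all true component functions, and put $\gamma=wm\lambda_K/k^{2J}$. Constants may now depend on $J$. For large $n$, with probability at least $1-C/n$, every $\pi_n$-maximizer satisfies:*

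*(i) If $\gamma\ge C_0$ and $\pi_n\le1$, then $\mathcal R\le C\Delta_n$.*

*(ii) If $\gamma\in(0,c_0]$ is fixed and $\pi_n\le\gamma$, then $\mathcal R\ge c(\gamma)>0$.*

At every fixed depth, the number of spline coefficients that matter is of order $k\sqrt{\log n}$. The threshold thus reflects how fast the sieve can oscillate, and cannot be read off from its dimension.

## 4. Concluding Remarks

Estimating scores jointly with a flexible link requires a reconstruction weight that dominates the squared highest frequency of the sieve. Bounding the slope of the fitted function avoids this requirement. Low training error is no safeguard, since it is smallest in the regime where prediction fails.

Our results concern global and nearly global maximizers. The algorithm of Zhong et al. starts from FPCA and may stop at a well-behaved local maximizer. We therefore do not claim that the components selected in their applications are spurious. We have also not shown that $c_0$ and $C_0$ can be merged into one critical value, or that the factor $\kappa$ in Theorem 2(ii) is necessary when $d=2$. Irregular designs, unbounded responses and unbounded spline coefficients remain to be studied.

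## Supplementary Material

### S1. Proof of Lemma 1

Rescale the argument so that $\nu=1$ and $r=1/(4k)$. Write $F=g\circ S$ and $\alpha=|S'(0)|\le1$. Every cubic polynomial $p$ satisfies
$$|p'(s)|^2\le C|I|^{-3}\int_Ip^2\tag{S.1}$$
at each point $s$ of a closed interval $I$, by equivalence of norms and scaling.

Suppose first that $\alpha\ge2r$. Then $\alpha/2\le|S'|\le3\alpha/2$ on $[-r,r]$. So $S$ is monotone there, and its image contains the intervals of length $\alpha r/2$ on both sides of $S(0)$. Since $\alpha r/2<1/(2k)$, the spline $g$ is a single polynomial on one of them, say $I$. By (S.1) and a change of variables,
$$|F'(0)|^2\le C\alpha^2(\alpha r)^{-3}\int_I(g-z)^2\le Cr^{-3}\int_{-r}^r(F-z)^2 .$$

Suppose next that $\alpha<2r$. Then $|S-S(0)|\le3r^2$ on $[-r,r]$. Define
$$p(s)=g\{S(0)\}+g'\{S(0)\}\{S'(0)s+S''(0)s^2/2\}.$$
Taylor's formula gives $|F-p|\le CA(kr^3+k^2r^4)\le CAk^{-2}$ on $[-r,r]$, and $p'(0)=F'(0)$. Applying (S.1) to $p-z$ on $[-r,r]$ completes the proof. ∎

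### S2. Auxiliary results

Write $P_n$ and $P$ for the empirical and true expectations, and $\|G\|^2=PG^2$ for a function $G$ of $X$. By (A1), $L$ and its first two derivatives in $z$ are bounded. Also, for a constant $c_L>0$,
$$L(y,z)\ge c_L(z-y^*)^2,\qquad E\{L(Y,z)-L(Y,G_0)\mid X\}=\int_{G_0}^z\frac{s-G_0}{V(s)}ds\asymp(z-G_0)^2.\tag{S.2}$$

Let $\mathcal G$ be the class of functions $G(X)=F(a_1+b_1'X,\dots,a_d+b_d'X)$, with $F$ in the sieve and $|a_j|,|b_j|\le2$. The $i$th derivatives of the splines are bounded by $Ck^i$ for $i\le3$. Hence $F$ and $G$ have gradients bounded by $Ck^2$. The functions $L(y,F)$ and $L(y,G)$ have Hessians bounded by $Ck^4$.

For $t>0$, define the profile loss and the gain from moving a point by
$$\rho_t(G)=\inf_\xi\big[L\{Y,G(X+\xi)\}+t|\xi|^2\big],\qquad \Gamma_t(G)=L\{Y,G(X)\}-\rho_t(G)\ge0 .$$

Let $\mathcal A$ be the event that the empirical second moment matrix of $(1,X')'$ is within $C\epsilon_n^{1/2}\le1/10$ of the identity in operator norm. It has probability at least $1-C/n$ (Vershynin, 2018, Section 4.6). On $\mathcal A$, Condition (A2) gives $\lambda_j/2\le\hat\lambda_j\le3\lambda_j$ for $j\le K$. We work on $\mathcal A$ throughout. The symbol $s_j(\cdot)$ denotes the $j$th largest singular value.

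**Lemma 2.** *Suppose that $\mathcal E=\mathcal E(\Omega)\le\lambda_K/32$. Put $\check u(Z)=\Phi^+(Z-\mu)$, $\check u_i=\check u(Z_i)$ and $G(X)=F\{H\check u(Z)\}$. Then $G\in\mathcal G$, and*
$$s_j^2(\Phi)\ge\lambda_j/4\quad(j\le K),\qquad n^{-1}\sum_i\|\Phi(u_i-\check u_i)\|^2\le\mathcal E,\tag{S.3}$$
$$Q(\Omega)\ge\tau\mathcal E/2+P_n\rho_t(G),\qquad t=\tau\lambda_K/32.\tag{S.4}$$

*Proof.* Put $\Phi_U=n^{-1}\sum_iZ_iu_i'$. The constraints on the $u_i$ give
$$\mathcal E=\|\bar Z-\mu\|^2+\|\Phi-\Phi_U\|_F^2+\sum_{j\le K}\{\hat\lambda_j-s_j^2(\Phi_U)\},$$
and each summand is nonnegative. Since $\mathcal E\le\hat\lambda_j/16$,
$$s_j(\Phi)\ge(\hat\lambda_j-\mathcal E)^{1/2}-\mathcal E^{1/2}\ge(\hat\lambda_j/2)^{1/2}.$$
Next, $Z_i-\mu-\Phi u_i$ is the orthogonal sum of $Z_i-\mu-\Phi\check u_i$ and $\Phi(\check u_i-u_i)$. The first term has mean square at least $\sum_{j>K}\hat\lambda_j$. This proves (S.3), and hence
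$$n^{-1}\sum_i|u_i-\check u_i|^2\le4\mathcal E/\lambda_K\le1/8 .$$

Write $\check u(Z)=a+AX$, and let $b$ be a unit vector. The empirical root mean square and standard deviation of $b'\check u_i$ both lie within $8^{-1/2}$ of one. On $\mathcal A$ this gives $|b'a|\le2$ and $1/2\le|A'b|\le2$. Thus $G\in\mathcal G$.

Put $\xi_i=A^+(u_i-\check u_i)$. Then $F(Hu_i)=G(X_i+\xi_i)$ and $n^{-1}\sum_i|\xi_i|^2\le16\mathcal E/\lambda_K$, which proves (S.4). ∎

**Lemma 3.** *Fix a nonrandom $t\ge\sup L$. Let $h_G$ be one of $L(Y,G)-L(Y,G_0)$, $(Y^*-G)^2$, $\rho_t(G)$ and $\Gamma_t(G)$. With probability at least $1-C/n$,*
$$|(P_n-P)h_G|\le C\{(\epsilon_nPh_G^2)^{1/2}+\epsilon_n\}\quad\text{for all }G\in\mathcal G .$$

*Proof.* Only $|\xi|\le1$ matters in $\rho_t$. So each $h_G$ is bounded, and
$$|h_G-h_{\tilde G}|\le C\sup_{|\xi|\le1}|G-\tilde G|(X+\xi).$$
Put $T=4\sqrt{\log n}$. Round the following parameters to admissible values on a grid of width $n^{-6}$: the $a_j$, $b_j$ and $\theta_j$, the coefficients of $g$ that matter on $[-dM,dM]$, and those of $\psi_j$ that matter on $[-T-6,T+6]$. Give all other coefficients fixed values. This produces a set of functions $\tilde G$ with log cardinality at most $Cn\epsilon_n$.

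If $\tilde G$ is the rounding of $G$, then $|h_G-h_{\tilde G}|\le C/n$ on the set
$$D_{\tilde G}=\{|X|\le n,\ \max_j|\tilde b_j'X|\le T\}.$$
The complement of this set has probability at most $C/n$. Bernstein's inequality and a union bound give, for all $\tilde G$ simultaneously, the asserted bound for $h_{\tilde G}$ and $P_n(D_{\tilde G}^c)\le C\epsilon_n$. Since $Ph_{\tilde G}^2\le2Ph_G^2+C/n$, the bound transfers to $G$. ∎

We also need an inequality for Gaussian shifts. For a bounded $h\ge0$ and a fixed $\xi$ with $0<|\xi|\le1/2$,
$$Eh(X+\xi)\le3Eh(X)+\|h\|_\infty\exp\{-1/(4|\xi|^2)\}.\tag{S.5}$$
Indeed, the density ratio $\exp(\xi'X-|\xi|^2/2)$ is at most 3 on $\{\xi'X\le1\}$. The shifted law gives the complement probability $P(\xi'X>1-|\xi|^2)$.

**Lemma 4.** *Every $G\in\mathcal G$ satisfies $P|\nabla G|^2\le Ck^4(\|G-G_0\|^2+k^{-4})$.*

*Proof.* Let $b$ be a unit vector in the span of $b_1,\dots,b_d$. Apply Lemma 1 to $s\mapsto G(X+sb)$, with $\nu=Ck$ and $z=G_0(X)$. Since $G_0$ is Lipschitz and $r\le Ck^{-2}$,
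$$\{b'\nabla G(X)\}^2\le Ck^4\Big\{\frac1{2r}\int_{-r}^r(G-G_0)^2(X+sb)\,ds+k^{-4}\Big\}.$$
Take expectations, use (S.5), and sum over an orthonormal basis of the span. ∎

### S3. Proof of Theorem 1 and Case 3

**A comparison point.** Take the FPCA solution, which has $\mathcal E=0$. Let $U$ be its $n\times K$ score matrix, and let $\Pi$ project onto the columns of $U$. Bold letters denote centered data matrices.

By (2.1),
$$\|(I-\Pi)\mathbf Z\|=s_{K+1}(\mathbf Z)\le\sigma m^{-1/2}\|\mathbf e\|.$$
Using (2.1) again, we obtain $\|(I-\Pi)\mathbf x\|^2\le Cn\sigma^2/(m\lambda_K)$. Hence $\tilde H=H_0\mathbf x'U/n$ satisfies
$$\|\tilde H\tilde H'-I_d\|\le C\{\epsilon_n^{1/2}+\sigma^2/(m\lambda_K)\}.$$
Its polar factor $H^*$ has orthonormal rows and is within the same distance of $\tilde H$. Also $|\bar x|\le C\epsilon_n^{1/2}$, so
$$n^{-1}\sum_i|H^*u_i-H_0x_i|^2\le C\Delta_n .$$
The function $H^*\check u(Z)-H_0x$ is affine in $X$. On $\mathcal A$ its population second moment therefore obeys the same bound.

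Replace $g_0$ and each $\psi_{0j}$ by the spline whose coefficients are its values at the points $l/k$. These splines belong to the sieve, have slopes at most $M$, and have uniform error at most $Ck^{-2}$ (de Boor, 2001). The resulting $G^*\in\mathcal G$ satisfies $\|G^*-G_0\|^2\le C\Delta_n$. By (S.2) and Lemma 3,
$$Q(\widehat\Omega)\le P_nL(Y,G^*)+\pi_n\le P_nL(Y,G_0)+C\Delta_n.\tag{S.6}$$

**The gain is small.** By (S.6), $\mathcal E(\widehat\Omega)\le C/\tau\le\lambda_K/32$ for large $n$. So Lemma 2 applies, with $t=\gamma k^4/32$. Let $\widehat G$ be the function it provides, so that $\mathcal R=\|\widehat G-G_0\|^2$.

If $C_0$ is large, the Hessian bound gives, for every $G\in\mathcal G$,
$$L\{Y,G(X+\xi)\}+t|\xi|^2\ge L\{Y,G(X)\}-C|\nabla G(X)||\xi|+t|\xi|^2/2 .$$
Thus $\Gamma_t(G)\le C|\nabla G|^2/t$. Since $P\Gamma_t^2\le CP\Gamma_t$, Lemmas 3 and 4 yield
$$P_n\Gamma_t(\widehat G)\le C\gamma^{-1}(\mathcal R+k^{-4})+C\epsilon_n .$$
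By (S.2) and Lemma 3,
$$P_n\{L(Y,\widehat G)-L(Y,G_0)\}\ge c\mathcal R-C\epsilon_n .$$
Combining these bounds with (S.4) and (S.6), we get
$$\tau\mathcal E(\widehat\Omega)/2+(c-C/\gamma)\mathcal R\le C\Delta_n .$$
For large $C_0$ this proves the risk bound, and also $\mathcal E(\widehat\Omega)\le C\Delta_n/\tau$. By (S.3) and the gradient bound, the second quantity in the theorem is at most $Ck^4\mathcal E(\widehat\Omega)/\lambda_K\le C\Delta_n/\gamma$.

**Case 3.** The comparison point is admissible for both estimators. If $\mathcal E=0$, then $\hat u_i=\check u(Z_i)$ by (S.3), and there is no gain term. If $F$ has a bounded Lipschitz constant, then
$$\Gamma_t\le\sup_{s\ge0}(Cs-ts^2)\le C/t,$$
and Lemma 2 applies once $\tau\lambda_K\ge C$. The argument above then gives both bounds. ∎

### S4. Proof of Theorem 2

We first construct an admissible parameter with $Q\le C\gamma\kappa$. Let $v_i\in\mathbb R^d$ hold the last $d$ of the $K$ standardized FPCA scores. Then $\sum_iv_i=0$ and $n^{-1}\sum_iv_iv_i'=I_d$.

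**Step 1: an oscillating function.** Let the coefficients of $g$ have period eight, with four equal to the lower endpoint of $\mathcal I$ followed by four equal to the upper endpoint. Then $g$ takes every value in $\mathcal I$ on every interval of length $8/k$.

Put $W(s)=\sum_l(-1)^lB(s-l)$ and $\psi_j(s)=MW(ks+\theta_j)$. We have $W(s+1)=-W(s)$, and $W'(s)=-4s(1-s)$ on $[0,1]$. Hence $|W'(s)|\ge2\operatorname{dist}(s,\mathbb Z)$.

An interval of length $h\le1$ with endpoint $s$ has at most one turning point of $W$ in its interior. Its image under $W$ therefore has length at least
$$\tfrac12\int|W'|\ge h\{h+\operatorname{dist}(s,\mathbb Z)\}/12,\tag{S.7}$$
where the integral is over that interval.

Define
$$\varsigma_i=\max_j\operatorname{dist}(kv_{ij}+\theta_j,\mathbb Z),\qquad r_i=\frac{C_1k^{-2}}{\varsigma_i+k^{-1/2}} .$$
Apply (S.7) with $h=kr_i$ in a coordinate that attains the maximum. For large $C_1$, moving $v_i$ through distance $r_i$ along this coordinate makes $\sum_j\psi_j$ cover an interval of length $8/k$. This holds in either direction. So on each side of $v_i$, within distance $r_i$, there is a point where $F=Y_i^*$.

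**Step 2: choice of the knots.** Put $\omega_i=\min\{1,\gamma(\varsigma_i+k^{-1/2})^{-2}\}$ and $N=\min(k,1/\gamma)$. Then $\omega_i\le4\gamma(\varsigma_i+N^{-1/2})^{-2}$.

If $\theta$ is uniform on $[0,1]^d$, then $\varsigma_i$ has distribution function $(2s)^d$ on $[0,1/2]$. Hence
$$E_\theta\omega_i\le C\gamma\int_0^{1/2}\frac{s^{d-1}}{(s+N^{-1/2})^2}\,ds\le C\gamma\kappa .$$
We can therefore fix $\theta$ such that
$$n^{-1}\sum_i\omega_i(1+|v_i|^2)\le C\gamma\kappa.\tag{S.8}$$

**Step 3: moving the scores.** If $\omega_i=1$, put $\zeta_i=0$. By (S.8), at most $Cn\gamma\kappa$ points are of this kind. Otherwise, choose $v_i+\zeta_i$ at random from the two points of Step 1, independently over $i$, with probabilities that make $E\zeta_i=0$.

In both cases $|\zeta_i|^2\le C\omega_i/(\gamma k^4)$. By (S.8), $n^{-1}\sum_i|\zeta_i|^2\le C\kappa k^{-4}$. Computing variances shows that some realization also satisfies
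$$\Big|n^{-1}\sum_i\zeta_i\Big|^2+\Big\|n^{-1}\sum_i\zeta_iv_i'\Big\|_F^2\le\frac{C\kappa}{nk^4}.$$
Fix this realization. The empirical mean and covariance of the $v_i+\zeta_i$ are then within
$$\eta=C\{k^{-2}(\kappa/n)^{1/2}+\kappa k^{-4}\}$$
of $0$ and $I_d$. Center these vectors and multiply by the inverse square root of their covariance. The resulting $f_i$ have mean exactly $0$ and covariance exactly $I_d$, and
$$n^{-1}\sum_i|f_i-v_i-\zeta_i|^2\le C\eta^2,\qquad n^{-1}\sum_i|f_i-v_i|^2\le C\kappa k^{-4}.$$

When $\omega_i<1$, the nonnegative function $L\{Y_i,F(\cdot)\}$ vanishes at $v_i+\zeta_i$, and so does its gradient. The Hessian bound and the lower bound on $\gamma$ give
$$n^{-1}\sum_iL\{Y_i,F(f_i)\}\le C(\gamma\kappa+k^4\eta^2)\le C\gamma\kappa .$$

**Step 4: the reconstruction error.** Choose an admissible score matrix $U$ whose last $d$ columns are given by the $f_i$ and whose column space contains the first $K-d$ FPCA score vectors. Take $H=(0,I_d)$, $\mu=\bar Z$ and $\Phi=\Phi_U$.

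Replacing $v_i$ by $f_i$ in the FPCA reconstruction gives a fit in this column space. Its additional error is orthogonal to the FPCA residual. Therefore, by (A4),
$$\tau\mathcal E\le\tau\hat\lambda_{K-d+1}\,n^{-1}\sum_i|f_i-v_i|^2\le C\gamma\kappa .$$
A common rotation of $U$, $\Phi$ and $H$ puts $\Phi'\Phi$ in the required diagonal form without changing $Q$. We conclude that
$$Q(\widehat\Omega)\le C\gamma\kappa,\qquad \mathcal E(\widehat\Omega)\le C\kappa\lambda_Kk^{-4}.\tag{S.9}$$
Part (i) follows from (S.2). Lemma 2 applies for large $n$, and we again write $\widehat G$ for its function. Note that $\gamma\kappa\le\gamma\log(1/\gamma)$ is as small as we wish when $c_0$ is small.

**Step 5: proof of (ii).** By (A4) and boundedness, there are constants $a,p_0>0$ such that
$$P(|Y^*-G_0|\ge2a)\ge2p_0 .$$
Put $t=\gamma k^4/32$ and $t'=c_1k^4/\kappa$. Since $L\ge0$, we have $\rho_{t'}\le\max(1,t'/t)\rho_t$. By (S.4), (S.9) and Lemma 3,
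$$P\rho_{t'}(\widehat G)\le C(\gamma\kappa+c_1)+o(1)\le p_0c_La^2,$$
provided that $c_1$ and $c_0$ are small.

By Markov's inequality, both $\rho_{t'}(\widehat G)<c_La^2$ and $|Y^*-G_0|\ge2a$ hold with probability at least $p_0$. On this event, (S.2) provides a vector $\xi$ with
$$|\xi|\le R=C\kappa^{1/2}k^{-2},\qquad |\widehat G(X+\xi)-G_0(X)|>a .$$
We may take $\xi$ in the span $\mathcal V$ of the index vectors of $\widehat G$, which has dimension at most $d$.

The function $\widehat G$ is $Ck^2$-Lipschitz, $G_0$ is $C$-Lipschitz, and $R\to0$. So $|\widehat G-G_0|\ge a/2$ on the ball of radius $r=ck^{-2}$ about $X+\xi$. On the same event, the average of $(\widehat G-G_0)^2(X+\zeta)$ over $\{\zeta\in\mathcal V:|\zeta|\le R+r\}$ is thus at least
$$\frac{a^2}{4}\Big(\frac r{R+r}\Big)^d\ge c\kappa^{-d/2}.$$
Taking expectations and using (S.5) gives
$$3\mathcal R+C\exp(-ck^4/\kappa)\ge c\kappa^{-d/2}.$$
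This proves (ii), because $\kappa^{-d/2}=1/\kappa$ for every $d\ge2$.

**Step 6: proof of (iii).** By (A4) and Lemma 3, $P_n(Y^*-\widehat G)^2\ge1/(2M)$ for large $n$. Together with (i) and the gradient bound, this gives
$$c\le n^{-1}\sum_i\{\widehat F(\widehat H\hat u_i)-\widehat F(\widehat H\check u_i)\}^2\le Ck^4n^{-1}\sum_i|\widehat H(\hat u_i-\check u_i)|^2 .$$
Since $\widehat\Phi'\widehat\Phi$ is diagonal, the Cauchy–Schwarz inequality gives
$$|\widehat Hb|^2\le\|\widehat\Phi b\|^2\sum_j\|\widehat H_{\cdot j}\|^2/s_j^2(\widehat\Phi)$$
for every $b$. Now (S.3) and (S.9) yield $c\le C\kappa\sum_j(\lambda_K/\lambda_j)\|\widehat H_{\cdot j}\|^2$. ∎

### S5. Proof of Theorem 3

Write $F=g(S)$. By the chain rule, the $i$th derivatives of $S$ are bounded by $Ck^{(J-1)i}$ for $i\le3$. The gradient and Hessian bounds of Section S2 become $Ck^J$ and $Ck^{2J}$.

Lemma 2 is unchanged. Lemma 3 holds with grid width $n^{-J-4}$, because each additional spline has a bounded input and hence $O(k)$ relevant coefficients. Lemma 1 with $\nu=Ck^{J-1}$ turns Lemma 4 into
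$$P|\nabla G|^2\le Ck^{2J}(\|G-G_0\|^2+k^{-4}).$$
Approximating each true function as in Section S3 still has total error $O(k^{-2})$, since the true functions are Lipschitz. The argument of Section S3, with $t=\gamma k^{2J}/32$, now proves (i).

For (ii), keep the periodic link of Section S4. Let $S$ be the composition of the $J-1$ maps $s\mapsto MW(ks+\theta_l)$, applied to the first index, and set all other splines to zero. Put $\varsigma=\gamma^{1/(2J-1)}$.

Let the $\theta_l$ be independent and uniform. For a fixed input, each successive argument of $W$ is then uniform modulo one. Hence some choice of the $\theta_l$ keeps all these arguments at distance at least $\varsigma$ from $\mathbb Z$, for all but $2J\varsigma n$ of the $v_i$. At those $v_i$,
$$|S'|\ge c(\varsigma k)^{J-1}.$$
Since $|S''|\le Ck^{2J-2}$ and $\varsigma$ is fixed, $S$ covers an interval of length $8/k$ within distance $r=C\varsigma^{1-J}k^{-J}$ in either direction, for large $k$.

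Move these points as in Step 3, and leave the others in place. Now $\eta=C(rn^{-1/2}+r^2)$, so $k^{2J}\eta^2\to0$. Also $\tau\lambda_Kr^2\le C\varsigma$. Steps 3 and 4 therefore give $Q(\widehat\Omega)\le C\varsigma$ for large $n$.

This is (S.9) with $\kappa=\varsigma/\gamma$ and $k^{2J}$ in place of $k^4$. The product $\gamma\kappa=\varsigma$ is small when $c_0$ is small. Step 5, with $k^J$ in place of $k^2$, gives $\mathcal R\ge c(\gamma/\varsigma)^{d/2}$. ∎

## References

Amemiya, Y. and W. A. Fuller (1988). Estimation for the nonlinear functional relationship. *Ann Stat 16*, 147–160.

de Boor, C. (2001). *A Practical Guide to Splines*, revised edition. Springer.

de Jong, S. and H. A. L. Kiers (1992). Principal covariates regression: Part I. Theory. *Chemometr Intell Lab Syst 14*, 155–164.

Duchamp, T. and W. Stuetzle (1996). Extremal properties of principal curves in the plane. *Ann Stat 24*, 1511–1520.

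Gao, R., X. Chen and A. J. Kleywegt (2024). Wasserstein distributionally robust optimization and variation regularization. *Oper Res 72*, 1177–1191.

Hahn, J. and W. Newey (2004). Jackknife and analytical bias reduction for nonlinear panel models. *Econometrica 72*, 1295–1319.

Horowitz, J. L. and E. Mammen (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Ann Stat 35*, 2589–2619.

Hughes, M. C., G. Hope, L. Weiner, T. H. McCoy, R. H. Perlis, E. B. Sudderth and F. Doshi-Velez (2018). Semi-supervised prediction-constrained topic models. *Proceedings of AISTATS*.

Kégl, B., A. Krzyżak, T. Linder and K. Zeger (2000). Learning and design of principal curves. *IEEE Trans Pattern Anal Mach Intell 22*, 281–297.

Neyman, J. and E. L. Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica 16*, 1–32.

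Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann Stat 10*, 1040–1053.

Telgarsky, M. (2016). Benefits of depth in neural networks. *Proceedings of COLT*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wong, R. K. W., Y. Li and Z. Zhu (2019). Partially linear functional additive models for multivariate functional data. *J Am Stat Assoc 114*, 406–418.

Yan, S. and F. Yao (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. *arXiv:2611.24228*.

Zhong, Q., W. Liu, L. Liu, H. Liang and H. Lin (preprint). Generalized functional feature regression models. *Statistica Sinica*, doi:10.5705/ss.202022.0379.

Zhu, H., F. Yao and H. H. Zhang (2014). Structured functional additive regression in reproducing kernel Hilbert spaces. *JR Stat Soc B 76*, 581–603.
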